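# Sharp Sparsity Thresholds for Penalized FCI in a Random DAG with Latent and Selection Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biomarker panels cover only part of a biological network, and the patients who supply them are a selected sample. Penalized Fast Causal Inference (PFCI) analyzes such data by running FCI inside an estimated conditional independence graph. Its theory requires small neighborhoods in that graph and small Possible-D-SEP sets, whereas the biological case for sparsity concerns the underlying causal DAG. We determine when sparsity of the DAG is enough. Our model is an Erdős–Rényi DAG with $p$ vertices and fixed mean degree, in which each vertex is independently latent with probability $h$ or a selection variable with probability $s$. The critical degree is the blow-up time of an explicit Riccati equation. Below it, with high probability, all neighborhoods and oracle Possible-D-SEP sets have size $O(\log p)$. Above it, the conditional independence graph contains a clique of linear size, whose limiting proportion we determine. The critical degree is about $\pi/(2\sqrt h)$ for small $h$, so at mean degree 15 it suffices to hide 1% of the variables. The same equation gives thresholds for the marginal dependence graph and the partial ancestral graph. Away from the critical points, these thresholds decide whether oracle PFCI, FCI and RFCI use polynomially, quasi-polynomially or exponentially many tests. Without selection, the first stage of PFCI does not move the point where FCI becomes exponential. With selection, there is a range of parameters in which PFCI is polynomial and the other two are not.

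## 1 Introduction

Proteomic studies of Parkinson's disease measure thousands of molecules in a few hundred participants. Causal analysis on this scale depends on sparsity, which is usually justified by saying that each molecule has few direct causes. Many molecules are not on the panel, however, and enrollment depends on the participants' condition. Unmeasured variables and selection both create dependence between measured variables that are far apart in the causal network. The graph that an algorithm works with may therefore be much denser than the network itself.

The Fast Causal Inference (FCI) algorithm allows for both effects and returns a partial ancestral graph (PAG) (Spirtes et al., 2000; Zhang, 2008). Its cost is exponential in the size of its Possible-D-SEP sets. Colombo et al. (2012) observed that these sets can be large in sparse graphs, and introduced the faster but sometimes less informative RFCI. Pal et al. (2025) proposed Penalized FCI (PFCI), which estimates the conditional independence graph by neighborhood selection (Meinshausen and Bühlmann, 2006) and runs FCI within it. Their theory assumes that both the neighborhoods and the Possible-D-SEP sets are small. Their simulations, as described, hide no variables.

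Other guarantees also impose sparsity after variables have been hidden. Claassen et al. (2013) bound the degree of the ancestral graph, Akbari et al. (2021) use the size of its districts and their parents, and Chen et al. (2021) require small local separators. It is well known that marginalization can fill in a precision matrix (Chandrasekaran et al., 2012). The closest average-case analysis that we know is that of Feigenbaum et al. (2023). They show that the PC algorithm is imprecise or exponentially slow on fully observed random DAGs of fixed edge density. None of these works determines how much hiding and selection a sparse DAG can absorb.

We answer this question for random DAGs of fixed mean degree, and use the answer to identify when the first stage of PFCI saves more than a polynomial number of tests. The problem is one of dependent percolation, because whether a collider passes dependence is decided by all of its descendants. We borrow the tree-graph method from Aizenman and Newman (1984), and sprinkling and branching approximation from Ajtai et al. (1982) and Bollobás et al. (2007). The new ingredients are a decomposition of connecting paths that yields the critical degree, and an argument that controls the Possible-D-SEP sets despite the spurious edges and arrowheads in FCI's intermediate graph.

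Section 2 describes the model and the algorithms. Section 3 evaluates the thresholds for the simulation design of Pal et al. Section 4 states the assumptions and theorems, and Section 5 discusses their meaning for biomarker data. All proofs are in the Supplement.

## 2 Statistical Method

Let $\mathcal D$ be a DAG on $\{1,\dots,p\}$ with mean degree $d$. Its vertices are divided into observed variables $O$, latent variables $L$ and selection variables $S$, in proportions $1-h-s$, $h$ and $s$. We write $\mathrm{an}(Q)$ for the ancestors of $Q$, including $Q$. A set $Z\subseteq O\setminus\{a,b\}$ *separates* $a,b\in O$ if $Z\cup S$ d-separates them in $\mathcal D$. We consider three graphs on $O$.

- The *conditional independence graph* $\mathcal H$ joins $a,b$ unless $O\setminus\{a,b\}$ separates them. This is the target of neighborhood selection.
- The *marginal dependence graph* $\mathcal G$ joins $a,b$ unless the empty set separates them.
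- The *maximal ancestral graph* $\mathcal M$ joins $a,b$ unless some set separates them. It has the same skeleton as the PAG.

We use FCI with the order-independent searches of Colombo and Maathuis (2014). It starts from the complete graph.

1. At level $\ell=0,1,\dots$, freeze the adjacency sets, and stop if none has more than $\ell$ elements. For each ordered adjacent pair $(a,b)$, test the $\ell$-subsets of $\mathrm{adj}(a)\setminus\{b\}$. On finding a separator, record it and delete the edge.
2. Orient as a collider each unshielded triple whose middle vertex is outside the recorded separator. Call the result $\mathcal C$. The Possible-D-SEP set $\mathrm{pds}(a)$ consists of the vertices joined to $a$ by a path in $\mathcal C$ on which every consecutive triple is a collider or a triangle.
3. For each ordered adjacent pair $(a,b)$, test the subsets of $\mathrm{pds}(a)\setminus\{b\}$. On finding a separator, record it and delete the edge.
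4. Orient the remaining edges afresh by the rules of Zhang (2008), without further tests.

RFCI performs Step 1 and afterwards conditions only on subsets of the separators recorded there.

The oracle version of PFCI first computes $\mathcal H$ with $\binom{|O|}{2}$ tests and then runs Steps 1–4 starting from $\mathcal H$. We let it record $O\setminus\{a,b\}$ as the separator of each pair removed in its first stage. Some such convention is needed, since gaps without separators can produce incorrect colliders (Schubert et al., 2026).

All our thresholds come from one function. For $\eta,q\in[0,1]$, put
$$\sigma(y)=\frac{qe^y}{1-q+qe^y},$$
and let $T(\eta,q)\in(0,\infty]$ be the blow-up time of
$$R'=\sigma+2\eta R+\eta R^2,\qquad R(0)=0. \tag{1}$$
It is finite exactly when $\eta q>0$.

Call a path *$(N,Q)$-open* if its interior non-colliders lie in $N$ and its colliders lie in $\mathrm{an}(Q)$. Table 1 assigns a pair $(N,Q)$ to each graph. The corresponding $\eta$ and $q$ are the proportions of vertices in $N$ and $Q$.

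| Graph | $N$ | $Q$ | Critical degree $T(\eta,q)$ |
|---|---|---|---|
| $\mathcal H$ | $L$ | $O\cup S$ | $d_{\mathcal H}=T(h,1-h)$ |
| $\mathcal G$ | $O\cup L$ | $S$ | $d_{\mathcal G}=T(1-s,s)$ |
| $\mathcal M$ | $L$ | $S$ | $d_{\mathcal M}=T(h,s)$ |

*Table 1: The three graphs and their critical degrees.*

## 3 Numerical Study

Table 2 gives intervals containing the critical degrees. They come from the closed-form bounds of Proposition 1, rounded outward, and involve no simulation.

| Fraction $x$ | $d_{\mathcal H}$ when $h=x$ | $d_{\mathcal G}$ when $s=x$ |
|---|---|---|
| 0.001 | [48.69, 48.73] | [3.80, 4.16] |
| 0.01 | [14.78, 14.86] | [2.65, 3.04] |
| 0.05 | [6.17, 6.32] | [1.85, 2.33] |
| 0.10 | [4.16, 4.36] | [1.52, 2.08] |
| 0.25 | [2.41, 2.71] | [1.20, 1.88] |

*Table 2: Bounds on the critical degrees.*

The first simulation design of Pal et al. uses edge probability 0.015. With 300, 500 and 1000 vertices, its mean degree is about 4.5, 7.5 and 15. These degrees exceed $d_{\mathcal H}$ when 10%, 5% and 1% of the variables, respectively, are hidden. The comparison places the design in the limiting phase diagram and does not measure finite-size effects.

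Two examples illustrate Theorem 3. If $h=s=0.01$ and $3.04<d<14.78$, oracle PFCI uses polynomially many tests, while FCI and RFCI do not. If $h=0.01$, $s=0$ and $d>14.86$, the PAG is sparse and RFCI is polynomial, while PFCI is exponential.

## 4 Theoretical Results

We write "whp" for "with probability tending to one as $p\to\infty$". Positive constants $c,C$, including those implicit in $O(\cdot)$, may depend on $d,h,s$.

**Assumption 1 (Random DAG).** For a fixed $d>0$, each edge $j\to i$ with $j>i$ is present independently with probability $d/p$.

**Assumption 2 (Random labels).** For fixed $h,s\ge0$ with $h+s<1$, each vertex belongs to $L$, $S$ or $O$ with probability $h$, $s$ or $1-h-s$. The labels are independent of one another and of the edges.

**Assumption 3 (Oracle).** A test of $a,b$ given $Z$ reports independence exactly when $Z$ separates them. This is the population test under faithfulness.

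**Theorem 1 (Sparsity).** *Under Assumptions 1–2, take any of the three graphs in Table 1, with its parameters $(\eta,q)$.*

*(i) If $d<T(\eta,q)$, its maximum degree is $O(\log p)$ whp.*

*(ii) If $d>T(\eta,q)$, the boundary value problem*
$$f'=-\eta(1-e^{-f-g}),\qquad g'=\sigma(1-e^{-f})+\eta e^{-f}(1-e^{-g}),\qquad g(0)=f(d)=0 \tag{2}$$
*has exactly one solution with $f>0$ on $[0,d)$. Put $\theta=f(0)/(\eta d)>0$. Then, in probability,*
$$\frac{\text{size of the largest clique}}{|O|}\to\theta,\qquad \frac{\text{number of edges}}{\binom{|O|}{2}}\to\theta^2.$$

In a general DAG, a Possible-D-SEP set can be far larger than any neighborhood in $\mathcal H$. In the random DAG, the two become large at the same point.

**Theorem 2 (Possible-D-SEP).** *Under Assumptions 1–3, the following hold whp for both FCI and PFCI. If $d<d_{\mathcal H}$, then $\max_a|\mathrm{pds}(a)|=O(\log p)$. If $d>d_{\mathcal H}$, then $\max_a|\mathrm{pds}(a)|\ge cp$.*

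The *cost* of an algorithm is its number of distinct tests. We call it *polynomial* if it is at most $p^C$ and *exponential* if it is at least $e^{cp}$. We call it *quasi-polynomial* if it lies between $\exp(c\log^2p/\log\log p)$ and $\exp(C\log^2p)$, which excludes polynomial cost.

**Theorem 3 (Effect of the first stage).** *Under Assumptions 1–3, the algorithms of Section 2 have the following costs whp.*

| | Polynomial if | Quasi-polynomial if | Exponential if |
|---|---|---|---|
| PFCI | $d<d_{\mathcal H}$ | — | $d>d_{\mathcal H}$ |
| FCI | $d<\min(d_{\mathcal G},d_{\mathcal H})$ | $d_{\mathcal G}<d<d_{\mathcal H}$ | $d>d_{\mathcal H}$ |
| RFCI | $d<d_{\mathcal G}$ | $d_{\mathcal G}<d<d_{\mathcal M}$ | $d>d_{\mathcal M}$ |

**Proposition 1 (Location of the thresholds).** *We have $d_{\mathcal M}\ge\max(d_{\mathcal G},d_{\mathcal H})$. For $\eta,q>0$,*
$$\max\{J(\eta,1),\ \tfrac12\log(1+2/q)\}\le T(\eta,q)\le J(\eta,q),$$
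*where $J(\eta,\eta)=1/\eta$ and*
$$J(\eta,t)=\frac{\arccos\sqrt{\eta/t}}{\sqrt{\eta(t-\eta)}}\quad(t>\eta),\qquad J(\eta,t)=\frac{\operatorname{artanh}\sqrt{1-t/\eta}}{\sqrt{\eta(\eta-t)}}\quad(t<\eta).$$
*In particular, $d_{\mathcal H}=\pi/(2\sqrt h)-1+O(\sqrt h)$ as $h\to0$, and $d_{\mathcal G}=\frac12\log(1/s)+O(1)$ as $s\to0$, with absolute implied constants.*

## 5 Implications for Biomarker Data

Assumptions 3(i) and 4 of Pal et al. require the neighborhoods and Possible-D-SEP sets to have size $O(n^\alpha)$ for some $\alpha<1$, where $n$ is the sample size. In our model with $n\le p\le n^C$, Theorems 1 and 2 show that both hold whp if $d<d_{\mathcal H}$ and both fail whp if $d>d_{\mathcal H}$. Without selection $d_{\mathcal M}=\infty$, so they fail even though the PAG remains sparse.

Tuning the penalty does not recover $\mathcal H$ above the threshold. A lasso regression with a continuously distributed design selects at most $n$ variables almost surely (Tibshirani, 2013). If $n=o(p)$, neighborhood selection therefore finds a vanishing fraction of the edges of $\mathcal H$. The missed edges need not belong to the PAG, so this does not prove that the final PFCI estimate is inconsistent. It does rule out a consistency proof that passes through exact recovery of $\mathcal H$.

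A larger panel does not always give a sparser graph. Proposition 1 gives $d_{\mathcal H}\le2$ at $h=1/2$, while $d_{\mathcal H}\to\infty$ as $h\to0$ or $h\to1$. Thus, for $s=0$ and any $d>2$, the graph $\mathcal H$ is sparse when a small enough share of the network is measured, dense when half is measured, and sparse again when nearly all is measured.

These conclusions concern a benchmark model, and we have not analyzed patient data. We make no claim at the critical degrees themselves, about the remaining assumptions of Pal et al., or about the finite-sample accuracy of the tests. The cost lower bounds apply only to the three algorithms as specified.

## Supplement

### S1 Graphical preliminaries

Put $A_{ab}=\mathrm{an}(\{a,b\}\cup S)$. We use three facts from Richardson and Spirtes (2002).

- Vertices $a,b$ are adjacent in $\mathcal M$ exactly when an $(L,A_{ab})$-open path, called an *inducing path*, joins them in $\mathcal D$.
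- The mark at $b$ on that edge is a tail exactly when $b\in\mathrm{an}(\{a\}\cup S)$.
- A set separates $a,b$ exactly when it m-separates them in $\mathcal M$.

Note also that every vertex of a path is an ancestor of an endpoint or of a collider. A walk is open if each occurrence of an interior vertex satisfies the condition for an open path.

For $a,b$ nonadjacent in $\mathcal M$, let $Z_{ab}$ be the set of observed vertices in $A_{ab}\setminus\{a\}$ joined to $a$ by an $(L,A_{ab})$-open path. This is a version of the classical D-SEP set, and it does not contain $b$.

**Lemma 1.**

*(i) An open walk between distinct vertices contains an open path between them.*

*(ii) Two vertices are adjacent in $\mathcal G$, or in $\mathcal H$, exactly when they are joined by a path that is open for the corresponding pair in Table 1.*

*(iii) $Z_{ab}$ separates $a$ and $b$.*

*(iv) If $Z_{ab}\not\subseteq\mathrm{adj}_{\mathcal M}(a)$, some $(L,A_{ab})$-open path from $a$ ends with an edge into a vertex $x\in\mathrm{an}(b)\setminus\{b\}$.*

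*Proof.* (i) Trim the walk so that each endpoint occurs once. If an interior vertex $x$ occurs twice, delete the part between the two occurrences. If $x$ becomes a non-collider, it was a non-collider at one of them. If it becomes a collider, either it was one at the first occurrence, or the deleted part leaves $x$ along an outgoing edge and, by acyclicity, descends to a collider. In both cases $x\in\mathrm{an}(Q)$. Repeat until a path remains.

(ii) For $\mathcal G$ this is the definition. For $\mathcal H$, a d-connecting path is open. Conversely, skipping the colliders of an open path gives a path with latent interior in the moral graph of $\mathrm{an}(O\cup S)$. This implies d-connection (Lauritzen et al., 1990).

(iii) A path that d-connects $a,b$ given $Z_{ab}\cup S$ lies in $A_{ab}$. It is not inducing, so it has an observed non-collider. The first one belongs to $Z_{ab}$ and blocks the path.

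(iv) Take the defining path to some $w\in Z_{ab}\setminus\mathrm{adj}_{\mathcal M}(a)$. It has a collider $x\in A_{ab}\setminus A_{aw}\subseteq\mathrm{an}(b)$. Stop the path at $x$. Since no inducing path joins $a$ and $b$, we have $x\ne b$. ∎

Step 1 never deletes an edge of $\mathcal M$. Part (iii) therefore gives the following property.

**(P)** If $a,b$ are nonadjacent in $\mathcal M$ and $Z_{ab}\subseteq\mathrm{adj}_{\mathcal M}(a)$, the edge $ab$ is absent by the end of level $|Z_{ab}|$.

By (ii), $Z_{ab}\subseteq\mathrm{adj}_{\mathcal H}(a)$, and Section S4 shows that $\mathrm{adj}_{\mathcal H}(a)\subseteq\mathrm{pds}(a)$. Thus oracle PFCI, like FCI, finds the correct skeleton with valid separators.

Given $(N,Q)$, let $\mathcal D^\circ$ be the subgraph on $\mathrm{an}(Q)$ consisting of the edges whose tails lie in $N$. Every path in $\mathcal D^\circ$ is open. Call the vertices of $N\cap\mathrm{an}(Q)$ *free*. A free vertex may be either a collider or a non-collider on an open walk.

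### S2 Counting paths below the threshold

Fix a row of Table 1 and suppose that $d<T(\eta,q)$. Call a path *light* if it is open or is directed in either direction. Single edges are light, as are reversals and subpaths of light paths.

An *$m$-walk* is a concatenation of at most $m$ light paths. It is an *$m$-path* or an *$m$-cycle* if it is a path or a cycle. Every $m$-walk between distinct vertices contains an $m$-path between them. Indeed, shorten the first $m-1$ pieces inductively, and switch to the last piece on first meeting it. Let $B_m(a)$ be the set of endpoints of $m$-walks from $a$, including $a$.

**Lemma 2.** *For each fixed $m$, the following hold whp.*

*(i) $\max_a|B_m(a)|=O(\log p)$.*

*(ii) No two distinct $m$-cycles meet or are joined by an $m$-walk.*

*Proof.* **Density of ancestors.** Put $y_j=dj/p$. Reveal the label and outgoing edges of each vertex, in the order $1,\dots,p$. Let $X_j=(d/p)\,|\mathrm{an}(Q)\cap\{1,\dots,j\}|$. The conditional probability that $j\in\mathrm{an}(Q)$ is
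$$\pi_j=1-(1-q)(1-d/p)^{pX_{j-1}/d}=1-(1-q)e^{-X_{j-1}}+O(1/p).$$
The martingale $X_j-(d/p)\sum_{i\le j}\pi_i$ has increments bounded by $d/p$, so it tends to zero uniformly in probability. By Gronwall's inequality, $X_j$ is uniformly approximated at $y_j$ by the solution of $X'=1-(1-q)e^{-X}$, $X(0)=0$. That solution is $\log(1-q+qe^y)$, with derivative $\sigma$. Hence, for every fixed $\varepsilon\in(0,1)$, the event
$$\mathcal E=\{\pi_j\le\sigma(y_j)+\varepsilon\text{ for all }j\}$$
holds whp.

**A product bound.** A sequence of distinct vertices is a potential path, with orientations determined by the vertex order. Give a potential directed path a weight of $d/p$ per edge. For a potential open path, multiply also by $\eta$ for each interior non-collider and by $\sigma(y_j)+\varepsilon$ for each collider $j$.

Consider edge-disjoint potential paths of prescribed types, such that no interior vertex of one lies on another. The probability that $\mathcal E$ holds and all these paths occur is at most the product of their weights. To see this, reveal the vertices in order. Prescribed outgoing edges and membership in $N$ are independent of each other and of the past. A collider $j$ has no prescribed outgoing edge. The event $\{j\in\mathrm{an}(Q),\ \pi_j\le\sigma(y_j)+\varepsilon\}$ has conditional probability at most $\sigma(y_j)+\varepsilon$.

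**The Riccati inequality.** Let $W_j$ be the total weight of all nonempty sequences of distinct vertices from $\{1,\dots,j\}$, weighted as follows. An entry $x$ contributes $(d/p)(\sigma(y_x)+\varepsilon)$ if it is smaller than all its neighbors in the sequence, and $(d/p)\eta$ otherwise.

Split a sequence containing $j$ at that entry. Since $j$ is the largest entry, removing it does not change the weights of the two parts. According as zero, one or two parts are nonempty,
$$W_j\le W_{j-1}+\frac dp\left(\sigma(y_j)+\varepsilon+2\eta W_{j-1}+\eta W_{j-1}^2\right).$$
Since $d<T(\eta,q)$, we can choose $\varepsilon$ so that (1), with $\sigma+2\varepsilon$ in place of $\sigma$, has a finite solution $R_\varepsilon$ on $[0,d]$. This solution is increasing and $\sigma$ is uniformly continuous. Induction therefore gives $W_j\le R_\varepsilon(y_j)$ for large $p$.

The vertex weights of an open path differ from those of its interior sequence only at the two ends of that sequence, where they are larger by a factor of at most $1/\varepsilon$ each. Open paths between two given vertices thus have total weight at most $(d/p)(1+\varepsilon^{-2}R_\varepsilon(d))$. Directed paths have total weight at most $(d/p)e^d$. Summing over break points, the $m$-paths between two given vertices have total weight at most $\chi_m/p$ for a constant $\chi_m\ge1$. The same bound holds for the $m$-cycles starting at a given vertex.

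Now fix a multigraph with $\nu$ vertices and $e$ edges. Let $Y$ count its subdivisions in $\mathcal D$ in which edges become $m$-paths and loops become $m$-cycles. The product bound gives
$$\mathrm E[Y;\mathcal E]\le p^{\nu-e}\chi_m^e. \tag{3}$$
If the image of one vertex is prescribed, the bound is divided by $p$.

**Part (i).** Take $k$ vertices of $B_m(a)\setminus\{a\}$. Grow a tree from $a$ by taking an $m$-path to each of them in turn and adding the part after its last visit to the current tree. The result subdivides a rooted tree with $e\le2k$ edges, whose vertices are $a$, the chosen vertices and the attachment points. Each edge is replaced by an $m$-path.

There are at most $4^e$ rooted trees with $e$ edges and at most $2^e$ ways to mark the chosen vertices. By (3),
$$\mathrm E\left[\binom{|B_m(a)|-1}{k};\mathcal E\right]\le\sum_{e\le2k}(8\chi_m)^e\le K^k$$
for a constant $K$. Multiplying by $(2K)^{-k}$ and summing gives
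$$\mathrm E\left[(1+1/(2K))^{|B_m(a)|-1};\mathcal E\right]\le2.$$
Markov's inequality and a union bound over $a$ prove (i).

**Part (ii).** Two such cycles give a dumbbell if they are disjoint and a figure eight if they share one vertex. Otherwise, one cycle and an arc of the other form a theta graph. In each case $e=\nu+1$, and every segment has at most $m+1$ light pieces. By (3), the expected number of these subgraphs on $\mathcal E$ is $O(1/p)$. ∎

### S3 Proof of Theorem 1

**Part (i).** For $\mathcal G$ and $\mathcal H$, the neighbors of $a$ lie in $B_1(a)$, and Lemma 2 applies. For $\mathcal M$, take $(N,Q)=(L,S)$. We claim that
$$\text{if an }(L,A_{ab})\text{-open path joins }a\text{ to a vertex of }\mathrm{an}(b),\text{ then }b\in B_3(a). \tag{4}$$
Let $x$ be the last vertex of the path in $\mathrm{an}(a)$, and let $z$ be the first vertex from $x$ onward in $\mathrm{an}(b)$. The colliders strictly between them lie in $\mathrm{an}(S)$, so this subpath is open. Adding directed paths from $x$ to $a$ and from $z$ to $b$ proves (4). Hence $\mathrm{adj}_{\mathcal M}(a)\subseteq B_3(a)$, and Lemma 2 applies again.

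**Part (ii).** Here $\eta,q>0$. The proof has four steps.

*Step A: existence of a solution.* Solve the differential equations in (2) with $f(0)=t>0$ and $g(0)=0$. While $f>0$, the function $g$ increases strictly, $g'\le1$, and $-1\le f'\le-\eta(1-e^{-g})$. So $f$ has a first zero $\zeta(t)\in[t,\infty)$, at which $f'<0$. It follows that $\zeta$ is continuous and tends to infinity with $t$.

As $t\downarrow0$, the pair $(f,g)/t$ converges locally uniformly to the solution of the linearized system
$$f_0'=-\eta(f_0+g_0),\qquad g_0'=\sigma f_0+\eta g_0,\qquad f_0(0)=1,\quad g_0(0)=0.$$
While $f_0>0$, the ratio $g_0/f_0$ solves (1), so $f_0$ must vanish by time $T(\eta,q)$. At its first zero, $g_0>0$. Thus the ratio blows up there, that zero is $T(\eta,q)$, and $f_0$ changes sign. Consequently $\zeta(t)\to T(\eta,q)$ as $t\downarrow0$, and every $d>T(\eta,q)$ equals $\zeta(t)$ for some $t$.

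*Step B: probabilistic meaning and uniqueness.* Up to relabeling, $\mathcal D$ is obtained from $G(p,d/p)$ by giving the vertices independent uniform heights in $[0,d]$ and directing the edges downward. For each fixed radius, the empirical distribution of balls in $G(p,d/p)$ converges in probability to that of the Poisson$(d)$ Galton–Watson tree (van der Hofstad, 2024, Chapter 2). Disjoint balls receive independent heights and labels, so the convergence extends to labeled, oriented balls.

In the limit tree, call the neighbors of a vertex that are farther from the root *new*. Their heights form a unit-rate Poisson process on $[0,d]$. The expected numbers of ancestors and descendants of the root are at most $e^d$, and almost surely every vertex has finitely many of each. Let $\tilde\sigma(y)$ be the probability that a vertex at height $y$, or one of its descendants away from the root, lies in $Q$. Then $1-\tilde\sigma(y)=(1-q)\exp(-\int_0^y\tilde\sigma)$, whose unique solution is $\sigma$.

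Call $z'\in N$ an *offspring* of $z$ in either of two cases:

- $z'$ is a new parent of $z$;
- $z'$ is a new parent of a vertex in $\mathrm{an}(Q)$ that is reached from $z$ by a directed path leading away from the root, with interior in $N$.

Given their heights, the offspring have independent subtrees. They therefore define a branching process with heights as types. Cutting a path after each upward step shows that the process started at the root survives exactly when an infinite open path starts there.

Take any solution of (2) with $f>0$ on $[0,d)$, and put $\phi=1-e^{-f-g}$. Mark each new parent in $N$ independently with probability $\phi$ at its height. A vertex at height $y$ has a Poisson number of marked parents, with mean $\eta\int_y^d\phi=f(y)$.

Call a new child *successful* if it lies in $\mathrm{an}(Q)$ and has a marked parent, or if it lies in $N$ and has a successful child. Every successful vertex lies in $\mathrm{an}(Q)$. The number of successful children of a vertex at height $y$ is Poisson, say with mean $\tilde g(y)$. Conditioning on whether a child has a marked parent gives
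$$\tilde g'=\sigma(1-e^{-f})+\eta e^{-f}(1-e^{-\tilde g}),\qquad\tilde g(0)=0.$$
Hence $\tilde g=g$, and the probability of having no marked offspring is $e^{-f-g}=1-\phi$.

The product of $1-\phi$ over the $k$th generation is therefore a bounded martingale. On extinction it tends to one. Each individual has no offspring with probability at least $e^{-d}$, so on survival the generation sizes tend to infinity. Since $\phi$ is continuous and positive on $[0,d]$, the product then tends to zero. Thus $\phi(y)$ is the survival probability from height $y$.

It follows that $d$ determines $f(0)=\eta\int_0^d\phi$, which proves uniqueness. The continuous map $\zeta$ is then injective, so $\theta$ is continuous in $d$. Finally, $\theta=d^{-1}\int_0^d\phi$ is the probability of an infinite open path from the root, whatever the root's label.

*Step C: upper bounds.* Suppose that no infinite open path starts at the root $a$. Then only finitely many open paths start there. Their vertices and all descendants of those vertices form a finite set $X$. Any ball containing $X$ in its interior certifies that all open paths from $a$ stay in $X$.

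In a graph with such a ball around $a$, the neighbors of $a$ in $\mathcal G$ or $\mathcal H$ lie in $X$. The same holds for $\mathcal M$. An inducing path from $a$ is either open, or is open up to its first collider $x\notin\mathrm{an}(S)$. This $x$ is not an ancestor of $a$, since the ball is a tree. It is therefore an ancestor of the other endpoint, which belongs to $X$.

By local convergence, for each $\varepsilon>0$, whp all but $(\theta+\varepsilon)|O|$ observed vertices have degree bounded by a constant depending on $\varepsilon$. Both upper bounds follow.

*Step D: lower bounds.* Fix $d'\in(T(\eta,q),d)$, let $\theta'$ be the corresponding value of $\theta$, and put $\delta=d-d'$. Couple $\mathcal D\supseteq\mathcal D_1\cup\mathcal D_2$, where the two edge sets are independent with edge probabilities $d'/p$ and $\delta/p$. Adding edges preserves open paths.

An infinite open path in the limit tree has infinitely many colliders. From its first collider onward, it lies in a component of $\mathcal D_1^\circ$ with infinitely many free vertices. Given a small $\varepsilon>0$, we choose three constants in turn.

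First, choose $r$ so that, with probability greater than $\theta'-\varepsilon$, an observed root has an open path of length at most $r$ to a free vertex of such a component.

Second, choose $\beta>0$ so that whp every set of at most $\beta p$ vertices has at most $\varepsilon|O|$ vertices within distance $r$. This follows by applying the Cauchy–Schwarz inequality $r$ times, since the squared degrees sum to $O(p)$ whp.

Third, choose $K$ so that $2^{p/K}\exp(-\delta\beta^2p/9)\to0$.

Let $U$ be the set of free vertices of $\mathcal D_1$ whose components in $\mathcal D_1^\circ$ have at least $K$ free vertices. By local convergence, whp at least $(\theta'-\varepsilon)|O|$ observed vertices have an open path of length at most $r$ to $U$.

There are at most $p/K$ such components, and any edge of $\mathcal D_2$ between two vertices of $U$ lies in $\mathcal D^\circ$. By the choice of $K$, whp every division of the components into two groups, each with at least $\beta p/3$ vertices of $U$, is crossed by such an edge. Grouping the merged components greedily shows that all but at most $\beta p$ vertices of $U$ lie in one component of $\mathcal D^\circ$.

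Hence at least $(\theta'-2\varepsilon)|O|$ observed vertices have open paths to free vertices of this component. By Lemma 1(i), any two of them are joined by an open path, so they form a clique. Letting $\varepsilon\downarrow0$ and $d'\uparrow d$ proves both lower bounds. ∎

For $\varepsilon<\theta'/3$, the choice of $\beta$ also shows that this component has more than $\beta p$ free vertices. We use this in Section S5.

### S4 Proof of Theorem 2

**Above the threshold.** Let $w$ be adjacent to $a$ in $\mathcal H$. The two are m-connected in $\mathcal M$ given all other observed vertices, so they are joined by a path whose interior vertices are all colliders. This path is present in $\mathcal C$.

Each consecutive triple on it is either a triangle in $\mathcal C$ or is unshielded. In the second case, the recorded separator cannot contain the middle vertex, and Step 2 orients a collider. Thus $\mathrm{adj}_{\mathcal H}(a)\subseteq\mathrm{pds}(a)$ in every DAG, and Theorem 1(ii) applies.

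**Below the threshold.** Use Section S2 with $(N,Q)=(L,O\cup S)$. All $(L,A_{ab})$-open paths are now light. By (P) and Lemma 1(iv), the ends of every edge of $\mathcal C$ are joined by a 2-walk.

Let $\Gamma(b)$ be the union of all 3-walks from $b$. Call $b$ *good* if $\Gamma(b)$ is a tree, and *bad* otherwise.

*Claim 1. If $b$ is bad, $\Gamma(b)$ contains a 7-cycle.*

For each vertex $x\neq b$ of $\Gamma(b)$, choose a 3-path from $b$ to $x$, and for $b$ choose the trivial path. Since $\Gamma(b)$ is not a tree, some edge $xz$ is the last edge of neither the path to $x$ nor the path to $z$. It then lies on neither path. The two paths contain a 6-path from $x$ to $z$, and the edge closes it.

*Claim 2. If $b$ is good and $a\in B_1(b)$, every edge $az$ of $\mathcal C$ is an edge of $\mathcal M$.*

Suppose not. By (P), Lemma 1(iv) applies to both $(a,z)$ and $(z,a)$. This gives an $(L,A_{az})$-open path from $a$ into a vertex $x$, followed by a directed path from $x$ to $z$. It also gives an $(L,A_{az})$-open path from $z$ into a vertex $x'$, followed by a directed path from $x'$ to $a$.

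Both walks lie in the tree $\Gamma(b)$, and neither immediately retraces an edge. So both equal the tree path $P$ between $a$ and $z$. Read $P$ from $a$. All edges from the one just before $x$ onward point toward $z$. All edges up to the one just after $x'$ point toward $a$. Hence $x'$ strictly precedes $x$, and each interior vertex of $P$ is interior to one of the two open paths. Thus $P$ is inducing, a contradiction.

*Claim 3. Let $b$ be good, and let $(a,b,z)$ be a collider or a triangle in $\mathcal C$. Then $ab$ and $bz$ are edges of $\mathcal M$. For any inducing paths $P_{ab}$ and $P_{bz}$, their edges at $b$ have the same head.*

The first assertion follows from Claim 2.

Suppose that the triple is a collider. The arrowhead at $b$ on $ab$ came from an unshielded triple $(a,b,w)$ whose recorded separator omits $b$. By Claim 2, $bw$ is an edge of $\mathcal M$. So $b$ is a collider on $(a,b,w)$ in $\mathcal M$, and $b\notin\mathrm{an}(\{a\}\cup S)$. If $P_{ab}$ left $b$ along an outgoing edge, it would descend to $a$ or to a collider in $A_{ab}\setminus\mathrm{an}(b)$. Either would put $b$ in $\mathrm{an}(\{a\}\cup S)$. Hence $P_{ab}$ points into $b$, and by symmetry so does $P_{bz}$.

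Suppose that the triple is a triangle. By Claim 2, an inducing path joins $a$ and $z$, and it lies in $\Gamma(b)$. If $P_{ab}$ and $P_{bz}$ use the same edge at $b$, we are done. Otherwise their concatenation is the tree path from $a$ to $z$, and so equals that inducing path. Its observed interior vertex $b$ must be a collider.

*Claim 4. Let $v_0,\dots,v_k$ be a path as in the definition of $\mathrm{pds}$, with all interior vertices good. Then $v_k\in B_3(v_0)$.*

The case $k=1$ was noted above. For $k\ge2$, choose an inducing path for each edge $v_iv_{i+1}$. These paths lie in $\mathrm{an}(O\cup S)$. Consecutive edges of one inducing path either have the same head or meet at a latent vertex. So the heads of all its edges lie in one component of $\mathcal D^\circ$.

By Claim 3, this is the same component for all the inducing paths. It contains $v_0$ or a child of $v_0$, and it contains $v_k$ or a child of $v_k$. A path in the component, with at most one edge added at each end, is the required 3-walk.

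Now take any path witnessing $w\in\mathrm{pds}(a)$, and cut it at its bad interior vertices. By Claim 4, the ends of each part are joined by a 3-walk. Assign to each bad vertex a 7-cycle from Claim 1. The cycles of consecutive bad vertices meet or are joined by a 9-walk, so they coincide on the event of Lemma 2(ii) with $m=9$.

A fixed vertex of this common cycle is joined by 3-walks to both the first and the last bad vertex. Hence $w\in B_{12}(a)$, which also holds if there is no bad interior vertex. Lemma 2(i) completes the proof. ∎

### S5 Proof of Theorem 3

**Exponential bounds.** Let $d>d_{\mathcal H}$. Some vertex $a$ has at least $cp$ neighbors in $\mathcal H$. By Section S4, they all lie in $\mathrm{pds}(a)$, and $a$ has a neighbor $b$ in $\mathcal M$. No set separates $a$ and $b$, so Step 3 of FCI or PFCI tests at least $2^{cp-1}$ sets.

If $d>d_{\mathcal M}$, the graph $\mathcal M$ has a clique of linear size. Step 1 then tests exponentially many sets for a single edge of that clique, which covers RFCI.

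**Polynomial bounds.** Once the working graph has maximum degree $\Delta$, the rest of Step 1 uses at most $p^22^\Delta$ tests. PFCI starts from $\mathcal H$, while FCI and RFCI reach $\mathcal G$ after level zero. Step 3 uses at most $p^22^{\max_a|\mathrm{pds}(a)|}$ tests. If all recorded separators have size at most $\Delta$, the later steps of RFCI use at most $p^42^\Delta$ distinct tests. Theorems 1(i) and 2 now give the polynomial entries.

**Quasi-polynomial upper bounds.** In both ranges $d<d_{\mathcal M}$, by Proposition 1. Use $(N,Q)=(L,S)$ and put $\Delta=\max_a|B_3(a)|$, which is $O(\log p)$ whp. By (P), Lemma 1(iv) and (4), every edge $ab$ surviving level $\Delta$ has $b\in B_3(a)$. Step 1 therefore stops by then, having used $p^{O(\log p)}$ tests. In the stated ranges, the remaining steps have polynomial cost by the preceding paragraph.

**Quasi-polynomial lower bounds.** Let $d>d_{\mathcal G}$ and use $(N,Q)=(O\cup L,S)$. Split the edges as in Step D, with $d_{\mathcal G}<d'<d$. Apply the remark ending Section S3 to $\mathcal D_1$. For some $0<\gamma<1-h-s$, whp a component of $\mathcal D_1^\circ$ has at least $2\gamma p$ free vertices.

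Fix $O'\subseteq O$ of size $\lfloor\gamma p\rfloor$. Call the free vertices of this component outside $O'$ *targets*. There are at least $\gamma p$ of them. Put
$$k=\left\lfloor\frac{\log p}{5\log\log p}\right\rfloor,\qquad r=\left\lfloor\frac{\gamma p}{(k+1)\log p}\right\rfloor.$$

Take a rooted spanning tree of the component. Its degrees are at most $\log p$ whp. Repeatedly remove a minimal branch containing at least $r$ targets. Each such branch has at most $r\log p$ targets, so we obtain $k+1$ disjoint connected pieces with at least $r$ targets each.

For large $p$, a vertex of $O'$ has a $\mathcal D_2$-edge to a target in a given piece with probability at least
$$1-(1-\delta/p)^r\ge(\log p)^{-2}.$$
These events are independent over vertices and pieces. The number of vertices attached to all $k+1$ pieces is therefore binomial, with mean at least
$$\lfloor\gamma p\rfloor(\log p)^{-2(k+1)}=p^{3/5-o(1)}.$$
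It exceeds $\sqrt p$ whp.

By Lemma 1(i), any two such vertices are joined by $k+1$ open paths with disjoint interiors. A set of at most $k$ observed vertices misses one of these paths and so does not separate the pair. These vertices therefore remain a clique throughout level $k$ of Step 1, when it starts from the complete graph. At that level, FCI and RFCI perform at least
$$\binom{\lceil\sqrt p\rceil-2}{k}\ge\exp\left(\frac{c\log^2p}{\log\log p}\right)$$
tests. ∎

### S6 Proof of Proposition 1

For $R\ge0$, the right side of (1) is nondecreasing in $\eta$ and $q$. Hence $T$ is nonincreasing in both, and $h+s<1$ gives the ordering of the thresholds.

Since $q\le\sigma\le1$, comparison with constant coefficients gives $J(\eta,1)\le T(\eta,q)\le J(\eta,q)$, where
$$J(\eta,t)=\int_0^\infty\frac{dx}{t+2\eta x+\eta x^2}.$$
Evaluating the integral gives the stated formulas.

Finally, $\sigma(y)\le qe^y$ and $\eta\le1$, so $V=e^{-2y}R$ satisfies $V'\le qe^{-y}+e^{2y}V^2$. Thus $V(y)\le q+\int_0^ye^{2x}V(x)^2\,dx$. By comparison,
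$$V(y)\le\left(\frac1q-\frac{e^{2y}-1}{2}\right)^{-1}$$
for $y<\frac12\log(1+2/q)$, which proves the remaining lower bound. Expanding the bounds at $h=0$ and $s=0$ gives the two asymptotic formulas. ∎
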